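\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand\C{{\mathbb C}}
\newcommand\N{{\mathbb N}}
\newcommand\Z{{\mathbb Z}}
\newcommand\F{{\mathcal F}}
\newcommand\PE{\Psi{\rm E}}
\newcommand\Mfin{M_{\rm fin}}
\newcommand\eps{\varepsilon}
\newcommand\spec{{\rm spec}\,}
\newcommand\spess{{\rm spec}_{\rm ess}\,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remark}
 {\par\medskip\noindent\refstepcounter{theorem}{\bf Remark \thetheorem}}
 {\ $\square$\par\medskip}
\newenvironment{proof}
 {\par\noindent{\bf Proof.}}
 {\ \rule{2mm}{2mm}\par\medskip}
\newenvironment{proofof}[1]
 {\par\medskip\noindent{\bf Proof of #1.}}
 {\ \rule{2mm}{2mm}\par\medskip}

\begin{document}
\title{\bf Coburn's Lemma and Finite Sections of Pseudoergodic Jacobi Operators:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
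\maketitle

\begin{quote}
\footnotesize {\sc Abstract.}
Consider the tridiagonal matrices whose three diagonals take values in nonempty compact sets $U,V,W\subset\C$, and suppose that a pseudoergodic one among them is Fredholm on some $\ell^p$, $1\le p\le\infty$. Chandler-Wilde and Lindner proved that each semi-infinite matrix of the class is then injective or surjective. If the common index of these matrices is zero, they also proved that all finite matrices of the class are invertible, with uniformly bounded inverses. We obtain both results, for all $p$, from one statement: after a fixed shift by at most one row, no section of a bi-infinite matrix of the class annihilates a nonzero bounded sequence. The description of the semi-infinite spectrum and the criterion for the finite section method follow. The proof uses compactness, duality, interpolation and a dimension count. It needs neither the Fredholm and index theory of band-dominated operators nor the stability theory of their finite sections.
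\end{quote}

\section{Introduction and Main Results}
Fix nonempty compact sets $U,V,W\subset\C$. This paper is about the {\sl Jacobi operators}
\begin{equation}\label{eq:B}
(Bx)_i\ =\ u_ix_{i-1}+v_ix_i+w_ix_{i+1},\qquad u_i\in U,\quad v_i\in V,\quad w_i\in W,\quad i\in\Z,
\end{equation}
and their semi-infinite and finite principal submatrices. By Coburn's lemma \cite{Coburn}, a Toeplitz operator that is Fredholm is injective or surjective. Chandler-Wilde and Lindner \cite{CWL} discovered that semi-infinite Jacobi operators with random coefficients have this property too. They deduced that the spectrum is almost surely determined by $U$, $V$ and $W$, and that invertibility suffices for convergence of the finite section method. Our purpose is to give a short, self-contained proof of their theorem.

{\bf Related work.} Davies \cite{Davies} introduced pseudoergodicity as a deterministic substitute for randomness. For the class \eqref{eq:B}, Lindner and Roch \cite{LR} described the essential spectrum and the index, and proved convergence of finite sections with specially chosen cut-offs. Finite, semi-infinite and bi-infinite spectra were compared in \cite{CCL} for $U=W=\{\pm1\}$, $V=\{0\}$.

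The only earlier proof of the general theorem that we know is that of \cite{CWL}. It combines short glueing arguments with four general results on band operators:
\begin{itemize}\itemsep-1mm
\item the Fredholm criterion in terms of limit operators \cite{RRS,Memoir};
\item the index formula of Rabinovich, Roch and Roe \cite{RRR};
\item the fact that invertibility, Fredholmness and index do not depend on $p$ \cite{Wiener};
\item the stability criterion for finite sections, including its assertion of uniform boundedness (see \cite[Lemma 1.2]{CWL}).
\end{itemize}
We use none of the four.

{\bf Matrix notations.} An {\sl interval} is a set $J$ of consecutive integers, finite or infinite. The {\sl section} of $A=(a_{ij})$ on $J$ is $A_J:=(a_{ij})_{i,j\in J}$. We write $M=M(U,V,W)$ for the set of all matrices \eqref{eq:B}, $M_+$ for the set of their sections on $\N=\{1,2,\dots\}$, and $\Mfin$ for the set of their nonempty finite sections. All of them act on the corresponding spaces $\ell^p$, $1\le p\le\infty$. Vectors on $J$ are extended by zero when convenient.

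Let $e_j$ be the $j$th unit vector, let $P_J$ be multiplication by the indicator function of $J$, and put $(Sx)_i:=x_{i-1}$ and $(Rx)_i:=x_{-i}$. The {\sl reflection} of a bi-infinite matrix is
\[
A^\sharp\ :=\ RA^\top R\ =\ (a_{-j,-i})_{i,j\in\Z}.
\]
It reverses the order of the entries within each diagonal, and so maps $M$ onto itself. The {\sl flip} $A\mapsto RAR$ maps $M(U,V,W)$ onto $M(W,V,U)$. Finally, $u_*$ and $u^*$ are the least and greatest modulus in $U$, and $w_*$ and $w^*$ are those in $W$.

{\bf Pseudoergodic operators.} A matrix in $M$ or $M_+$ is {\sl pseudoergodic} if each $F\in\Mfin$ is approximated arbitrarily well by its sections of the same size as $F$. Such matrices form the sets $\PE$ and $\PE_+$, respectively. Both are nonempty, as one sees by placing a countable dense subset of $\Mfin$ along the diagonal. Independent entries, drawn from three fixed distributions with supports $U$, $V$ and $W$, almost surely give a pseudoergodic matrix.

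{\bf Fredholm operators.} Let $\alpha(A)$ be the dimension of the kernel of $A$ and $\beta(A)$ the codimension of its range. If both are finite then $A$ is {\sl Fredholm}, with {\sl index} $\alpha(A)-\beta(A)$, and $QA-I$ is compact for some bounded $Q$. The set $\spess A$ consists of the $\lambda$ for which $A-\lambda I$ is not Fredholm. We call $(U,V,W)$ {\sl compatible} if some operator in $\PE\cup\PE_+$ is Fredholm on some $\ell^p$. This agrees with the terminology of \cite{CWL}: each of the six defining conditions in \cite[Proposition 2.1]{CWL} trivially implies ours, and each follows from Theorem \ref{th:main} a).

{\bf Finite sections.} A {\sl finite section method (FSM)} is a choice of intervals $J_n=\{l_n,\dots,r_n\}$ with $r_n\to+\infty$, where $l_n\to-\infty$ for bi-infinite matrices and $l_n=1$ for semi-infinite ones. Put $A_n:=A_{J_n}$ and $P_n:=P_{J_n}$. The method {\sl applies} to $A$ on $\ell^p$ if $A$ and all but finitely many $A_n$ are invertible and $A_n^{-1}P_nb\to A^{-1}b$ for each $b\in\ell^p$. Convergence is meant in norm if $p<\infty$, and boundedly and entrywise if $p=\infty$.

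{\bf Main results.} The theorem to be proved collects Theorems 2.2, 3.1 and 3.3 of \cite{CWL}, together with the results of that paper on the index, on uniform boundedness and on index cancellation.

\begin{theorem}[Chandler-Wilde and Lindner]\label{th:main}
Let $(U,V,W)$ be compatible. There are $\kappa\in\{-1,0,1\}$ and $c<\infty$ such that the following hold for every $p\in[1,\infty]$.
\begin{itemize}\itemsep0mm
\item[{\bf a)}] Every $B\in M$ is invertible. Every $B_+\in M_+$ is Fredholm, with
\[
\alpha(B_+)=\max(\kappa,0),\qquad \beta(B_+)=\max(-\kappa,0).
\]
In particular, $B_+$ has index $\kappa$ and is injective or surjective.
\item[{\bf b)}] If $\kappa=0$, then every $A\in M\cup M_+\cup\Mfin$ is invertible and $\|A^{-1}\|_p\le c$.
\item[{\bf c)}] If $\kappa=0$, then every FSM applies to every operator in $M\cup M_+$. If $\kappa\ne0$, then no FSM applies to any of them, but every FSM applies to $S^\kappa B$ for every $B\in M$.
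\end{itemize}
\end{theorem}

The spectral formulas of \cite[Corollary 2.5 and Theorem 2.7]{CWL} are recovered in Corollaries \ref{cor:spec} and \ref{cor:gap}. Our constant $c$ is not explicit, and we do not revisit the exact norm identities and the pseudospectra in \cite[Section 4]{CWL}.

{\bf Main techniques.} In \cite{CWL} the index is determined first, by the general theory, and sections are examined afterwards. We reverse this order. For fixed $k$, all sections of all matrices $S^kB$ form one compact family, invariant under reflection. For such a family, injectivity on $\ell^\infty$ gives uniform invertibility on every $\ell^p$ (Lemma \ref{lem:compact}). A dimension count shows that injectivity holds for some $k\in\{-1,0,1\}$ (Theorem \ref{th:shift}), and this $k$ turns out to be the index.

What we add is this reduction and the dimension count, with the identity \eqref{eq:z0} behind it. The other ingredients are known. Injectivity on $\ell^\infty$ is Favard's condition, and the compactness argument that exploits it is standard; see \cite{Favard,Memoir,Seidel}. Its equivalence with compatibility is contained in \cite[Theorem 2.1]{LR}. The periodic repetition and the reflected matrix in the proof of Theorem \ref{th:shift} come from the proofs of Theorems 3.3 and 2.2 of \cite{CWL}, the former of which builds on \cite{CCL}. Shifting a matrix to cancel its index goes back to \cite{GF} and was applied to our class in \cite{LR}.

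Apart from basic functional analysis, the proof of Theorem \ref{th:main} quotes two textbook facts. First, an operator between Banach spaces is onto if its adjoint is bounded below \cite[Chapter 4]{Rudin}. Second, a linear map of norm at most $c$ on both $\ell^1$ and $\ell^\infty$ has norm at most $c$ on every $\ell^p$ (Riesz--Thorin, \cite[Theorem 6.27]{Folland}).

\section{Null Vectors and Norms of Inverses}
By a {\sl null vector} of $A$ we always mean a nonzero {\em bounded} sequence $x$ with $Ax=0$.

\begin{lemma}\label{lem:compact}
Let $\F$ be a set of bi-infinite matrices with a common bound on their entries and bandwidths. Suppose that $\F$ is closed under entrywise limits, under the translations $A\mapsto S^jAS^{-j}$, $j\in\Z$, and under $A\mapsto A^\sharp$. If no member of $\F$ has a null vector, then there is $c<\infty$ such that every $A\in\F$ is invertible on every $\ell^p(\Z)$, with $\|A^{-1}\|_p\le c$.
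\end{lemma}
\begin{proof}
There is a $c$ with
\begin{equation}\label{eq:lower}
\|x\|_\infty\ \le\ c\,\|Ax\|_\infty,\qquad A\in\F,\ x\in\ell^\infty.
\end{equation}
Otherwise we could find $A^{(n)}\in\F$ and $x^{(n)}$ with $\|x^{(n)}\|_\infty=1$ and $\|A^{(n)}x^{(n)}\|_\infty\to0$. After translation, $|x^{(n)}_0|\ge1/2$. Along a subsequence, matrices and vectors then converge entrywise to a member of $\F$ and a null vector of it.

Since $A^\top=RA^\sharp R$, the bound \eqref{eq:lower} holds for $A^\top$ as well. On $\ell^\infty$, each of $A$ and $A^\top$ is the adjoint of the other acting on $\ell^1$. So both are onto on $\ell^1$, and both are injective there because $\ell^1\subset\ell^\infty$. Hence both are invertible on $\ell^1$ and, by duality, on $\ell^\infty$, and all four inverses have norm at most $c$. The inverse of $A$ on $\ell^\infty$ extends the one on $\ell^1$, so interpolation gives the remaining $p$.
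\end{proof}

The set $M$ has the closure properties required in the lemma. To treat sections in the same way, we pad them with the identity and put, for $k\in\{-1,0,1\}$,
\[
\F_k\ :=\ \{\,P_JS^kBP_J+(I-P_J)\ :\ B\in M,\ J\text{ an interval, possibly empty}\,\}.
\]
The set $\F_k$ has these properties too. Translation and reflection preserve $S^kM$ and take intervals to intervals. Any sequence of pairs $(B,P_J)$ has an entrywise convergent subsequence, whose limit is again such a pair. Note that padding changes neither null vectors nor invertibility, and cannot decrease the norm of the inverse.

\begin{theorem}\label{th:shift}
Suppose that
\begin{equation}\label{eq:F}
\text{no }B\in M\text{ has a null vector.}\tag{F}
\end{equation}
Then, for some $\kappa\in\{-1,0,1\}$, no member of $\F_\kappa$ has a null vector. Consequently there is $c<\infty$ such that, for all $B\in M$, all nonempty intervals $J$ and all $p\in[1,\infty]$,
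\begin{equation}\label{eq:all}
(S^\kappa B)_J\text{ is invertible on }\ell^p(J)\quad\text{and}\quad\big\|((S^\kappa B)_J)^{-1}\big\|_p\le c.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:compact}, only the first assertion needs proof. If it fails for $\kappa=0$, then some section $B_J$ has a null vector $x$. By \eqref{eq:F}, $Bx\ne0$, so $J\ne\Z$. The flip interchanges $U$ and $W$, preserves \eqref{eq:F} and turns $\F_k$ into $\F_{-k}$. Translating, and flipping if necessary, we may therefore assume that
\[
J=\N,\quad Bx=ae_0,\qquad\text{or}\qquad J=\{1,\dots,m-1\},\quad Bx=ae_0+be_m,\quad |b|\le|a|.
\]
Scale $x$ so that $a=1$. We show that $\kappa=1$ works.

{\bf Step 1:} {\em We may assume that $Bx=e_0$, with $x$ bounded and supported in $\N$.}
For $J=\N$ this is already so. For finite $J$, replace $B$ by the $m$-periodic matrix in $M$ with the same columns $0,\dots,m-1$. This leaves $Bx$ unchanged. The vector $\sum_{j\ge0}(-b)^jS^{jm}x$ is bounded, since $|b|\le1$ and the terms have disjoint supports. Its image under $B$ telescopes to $e_0$. Take it as the new $x$.

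{\bf Step 2:} {\em A second vector supported in $\N$.}
Replace each entry $b_{ij}$ of $B$ with $i+j<0$ by $b_{-j,-i}$. The columns $j\ge1$ do not change, so now $B=B^\sharp\in M$ and still $Bx=e_0$. By Lemma \ref{lem:compact} for $\F=M$, there is $z\in\ell^1$ with $Bz=e_1$. With $\langle f,g\rangle:=\sum_if_ig_i$, the relation $RB=B^\top R$ gives
\begin{equation}\label{eq:z0}
z_0\ =\ \langle RBx,z\rangle\ =\ \langle Rx,Bz\rangle\ =\ x_{-1}\ =\ 0.
\end{equation}
Hence $x':=P_\N z$ satisfies $Bx'=e_1+w_0z_1e_0$. The vectors $x$ and $x'$ are linearly independent, because their images are.

{\bf Step 3:} {\em The dimension count.}
Suppose that $y$ is a null vector of $(SC)_K$, where $C\in M$ and $K$ is an interval. As $SC$ is lower triangular, $SCy$ vanishes to the left of $K$ as well as on $K$. By \eqref{eq:F}, $K$ must therefore have a largest element, which we translate to $0$. Then $y_i=0$ for $i>0$ and $(Cy)_i=0$ for $i<0$.

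Let $D\in M$ consist of the rows $i<0$ of $C$ and the rows $i\ge0$ of $B$. Then $Dx=Bx$, $Dx'=Bx'$ and $Dy$ all lie in the span of $e_0$ and $e_1$. But $x$, $x'$ and $y$ are linearly independent, since $x$ and $x'$ are supported in $\N$ and $y\ne0$ vanishes there. So some combination of the three is a null vector of $D$, contrary to \eqref{eq:F}.
\end{proof}

\section{Spectra of Pseudoergodic Operators}
The link between compatibility and \eqref{eq:F} is the usual construction of a singular sequence, which we include for completeness.

\begin{lemma}\label{lem:weyl}
If $(U,V,W)$ is compatible, then \eqref{eq:F} holds.
\end{lemma}
\begin{proof}
Let $A\in\PE\cup\PE_+$ be Fredholm on $\ell^p$, and suppose that $B\in M$ has a null vector $x$. For $0<t<1$ define $\xi\in\ell^1$ by $\xi_i:=t^{|i|}x_i$. Subtracting $t^{|i|}(Bx)_i=0$ from $(B\xi)_i$ gives
\[
(B\xi)_i\ =\ u_i\big(1-t^{|i|-|i-1|}\big)\xi_{i-1}+w_i\big(1-t^{|i|-|i+1|}\big)\xi_{i+1},
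\]
so $\|B\xi\|_p\le(t^{-1}-1)(u^*+w^*)\|\xi\|_p$. Given $\eps>0$, take $t$ near $1$, truncate and normalise. This yields a finitely supported unit vector $\eta$ with $\|B\eta\|_p<\eps$.

Let $F$ be a finite section of $B$ covering the support of $\eta$ and one more index on each side. There are matrices in $\Mfin$ containing any number of copies of $F$, so $A$ has infinitely many sections within $\eps$ of $F$ in norm. Thus $\eta$ has translates $\eta'$, arbitrarily far out, with $\|A\eta'\|_p<2\eps$. Letting $\eps\to0$, we obtain disjointly supported unit vectors $\eta^{(n)}$ with $A\eta^{(n)}\to0$. Choose $Q$ with $QA-I$ compact. Then $\eta^{(n)}=QA\eta^{(n)}-(QA-I)\eta^{(n)}$ has a convergent subsequence, although its terms are at mutual distance at least $1$.
\end{proof}

\begin{proofof}{Theorem \ref{th:main} a) and b)}
By Lemma \ref{lem:weyl} we can take $\kappa$ and $c$ from Theorem \ref{th:shift}. Part b) is \eqref{eq:all} with $\kappa=0$. For any $\kappa$, the choice $J=\Z$ shows that every $B\in M$ is invertible.

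Now let $B_+=B_\N$. By \eqref{eq:all}, $T:=(S^\kappa B)_\N$ is invertible. The backward shift $L(x_1,x_2,\dots):=(x_2,x_3,\dots)$ is onto and has a one-dimensional kernel. If $\kappa=0$, then $B_+=T$. If $\kappa=1$, then $B_+=LT$, so $\alpha(B_+)=1$ and $\beta(B_+)=0$. If $\kappa=-1$, then $LB_+=T$, so $B_+$ is injective and its range is a complement of $\ker L$, whence $\beta(B_+)=1$.
\end{proofof}

In particular the number $\kappa$ in Theorem \ref{th:shift} is unique, and the flip changes its sign.

To pass to spectra, let $U,V,W$ be arbitrary nonempty compact sets. Let $\Sigma$ be the set of $\lambda\in\C$ for which $(U,V-\lambda,W)$ is not compatible. Divide its complement into $\Sigma_{-1}$, $\Sigma_0$ and $\Sigma_1$ according to the value of $\kappa$ for that triple, and put $\Sigma_+:=\Sigma\cup\Sigma_{-1}\cup\Sigma_1$. Parts a) and b), applied to these triples, give at once:

\begin{corollary}\label{cor:spec}
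For $A\in\PE$ and $A_+\in\PE_+$, acting on any $\ell^p$,
\[
\spess A=\spec A=\spess A_+=\Sigma,\qquad
\spec A_+=\bigcup_{B_+\in M_+}\spec B_+=\Sigma_+.
\]
The spectrum of every matrix in $M\cup M_+\cup\Mfin$ lies in $\Sigma_+$.
\end{corollary}

As in \cite{LR,CWL}, the gap between $\Sigma$ and $\Sigma_+$ is located by testing with constant diagonals. For $(u,v,w)\in U\times V\times W$, let $E(u,v,w)$ be the possibly degenerate ellipse traced by $ut+v+wt^{-1}$ as $t$ runs counter-clockwise round the unit circle. We need the classical index formula for Toeplitz operators \cite[Chapter 1]{BG}: the semi-infinite matrix with constant diagonals $u$, $v-\lambda$, $w$ is Fredholm on $\ell^2$ iff $\lambda\notin E(u,v,w)$, and its index is then minus the winding number of $E(u,v,w)$ about $\lambda$.

Let $E_\cup$ be the union of the convex hulls of these ellipses, and let $E_\cap$ be the set of points strictly inside all of them. For $k=\pm1$, let $E_k$ consist of the points of $E_\cap$ about which every ellipse has winding number $-k$. An ellipse runs clockwise iff $|w|>|u|$, and counter-clockwise iff $|u|>|w|$. So $E_1=E_\cap$ if $w_*>u^*$, and $E_1=\varnothing$ otherwise. Likewise $E_{-1}=E_\cap$ if $u_*>w^*$, and $E_{-1}=\varnothing$ otherwise.

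\begin{corollary}\label{cor:gap}
We have $\Sigma_k\subset E_k$ for $k=\pm1$, and
\[
\Sigma_+\ =\ \Sigma\cup E_{-1}\cup E_1\ =\ \Sigma\cup E_\cap\ =\ \Sigma\cup E_\cup.
\]
In particular, $E_\cup\subset\Sigma_+=\Sigma$ if $w_*\le u^*$ and $u_*\le w^*$.
\end{corollary}
\begin{proof}
Let $\lambda\in\Sigma_k$. By Theorem \ref{th:main} a), every ellipse avoids $\lambda$ and has winding number $-k$ about it. Thus $\lambda\in E_k$ if $k=\pm1$, and $\lambda\notin E_\cup$ if $k=0$. Hence
\[
\Sigma_{-1}\cup\Sigma_1\ \subset\ E_{-1}\cup E_1\ \subset\ E_\cap\ \subset\ E_\cup\ \subset\ \Sigma_+,
\]
and it remains to take unions with $\Sigma$.
\end{proof}

\section{The Finite Section Method}
Stability is already contained in \eqref{eq:all}, so convergence follows by the standard argument.

\begin{proofof}{Theorem \ref{th:main} c)}
Let $A=S^\kappa B$ with $B\in M$, or let $\kappa=0$ and $A\in M_+$. By \eqref{eq:all}, $A$ and all $A_n$ have inverses of norm at most $c$. For $b\in\ell^p$ put $x:=A^{-1}b$ and $x^{(n)}:=A_n^{-1}P_nb$. Then
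\[
x^{(n)}-P_nx\ =\ A_n^{-1}P_nA(x-P_nx),
\]
which gives $x^{(n)}\to x$ in norm if $p<\infty$. If $p=\infty$, then $\|x^{(n)}\|_\infty\le c\|b\|_\infty$. Since $A$ is banded, every entrywise limit point $y$ of $(x^{(n)})$ solves $Ay=b$ and so equals $x$. In both cases the FSM applies.

Now let $\kappa\ne0$. No operator in $M_+$ is invertible, so no FSM applies to one. Suppose that an FSM applies to some $A\in M$. Flipping if necessary, assume that $\kappa=1$. By the uniform boundedness principle, $\|A_n^{-1}\|_p\le c'$ for some $c'$ and all large $n$. Along a subsequence, the sections of $A$ on $\{l_n,l_n+1,\dots\}$, reindexed by $\N$, converge entrywise to some $B_+\in M_+$. As $r_n-l_n\to\infty$, we get $\|x\|_p\le c'\|B_+x\|_p$ for finitely supported $x$, and by truncation for all $x\in\ell^1$. But $\alpha(B_+)=1$ on $\ell^1$ by part a), a contradiction.
\end{proofof}

By Theorem \ref{th:main} and Corollary \ref{cor:spec}, each of the conditions (a)--(k) in \cite[Theorem 3.1]{CWL}, and condition (l) in \cite[Proposition 4.10]{CWL}, is equivalent to compatibility with $\kappa=0$.

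\begin{remark} {\bf -- The constant.}
Even for $\kappa=0$, a bound for the inverses in $M$ on a given $\ell^p$ need not bound those of the sections. Take $U=\{4\}$, $V=\{5\}$ and $W=\{-6\}$, so that $M=\{B\}$ and $M_+=\{B_+\}$. The symbol $8(1+\frac12t)(1-\frac34t^{-1})$ has no zero on the unit circle and has winding number $0$, so the triple is compatible with $\kappa=0$. Direct multiplication shows that row $0$ of $B^{-1}$ has the entries $\frac1{11}(\frac34)^j$ for $j\ge0$ and $\frac1{11}(-\frac12)^{|j|}$ for $j<0$, and that row $1$ of $B_+^{-1}$ has the entries $\frac18(\frac34)^{j-1}$, $j\ge1$. Therefore
\[
\|B_+^{-1}\|_\infty\ \ge\ \tfrac12\ >\ \tfrac5{11}\ =\ \|B^{-1}\|_\infty.
\]
In the language of \cite[Proposition 4.6]{CWL}, $p=\infty$ is not favourable for this triple. Whether that can happen is left open there.
\end{remark}

\end{document}
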